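\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\mmse}{mmse}
\newcommand{\DKL}[2]{D_{\mathrm{KL}}(#1\,\Vert\,#2)}
\newcommand{\cE}{\mathcal{E}}

\title{THE ERROR OF THE GAUSSIAN MMSE LOWER BOUND\\ ON A KL DIVERGENCE BALL:\\ EXACT EXPONENT AND CRITICAL DIMENSION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fau\ss, Zoubir, Dytso and Poor stated that a Gaussian input minimizes the minimum mean square error of the additive Gaussian noise channel over a Kullback--Leibler ball around a Gaussian reference. For a white signal in white noise, this is correct up to a critical radius. This paper determines the size of the error just beyond that radius. If $\theta$ measures the excess, the error in any fixed dimension is $\exp(-(4+o(1))\,\mathrm{SNR}^{-1}\theta^{-2}\log(1/\theta))$, which is positive but smaller than every power of $\theta$. The exact exponent is also obtained when the dimension $K$ grows, up to an explicit critical dimension of order $\theta^{-3}\log(1/\theta)$. Above the critical dimension, the error has order $K\theta^2$.
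\end{abstract}

\section{Introduction and Problem Formulation}

The minimum mean square error (MMSE) can rarely be evaluated in closed form, so bounds that depend on a few parameters of the input are of interest. In \cite{FZDP}, the parameter is the Kullback--Leibler (KL) divergence from a Gaussian reference, and both the largest and the smallest MMSE on a KL ball are stated to be attained by Gaussian inputs. The upper bound follows from a saddle point argument. For the lower bound, that argument shows only that a Gaussian input and a linear estimator are each optimal while the other is held fixed. This does not make the pair a global minimizer. The abstract of the journal version \cite{DFZP} claims tightness for the upper bound only, and \cite{FDP} obtains a smaller lower bound by letting the channel vary as well.

This paper asks \emph{by how much} the Gaussian lower bound is wrong when it begins to fail. The error turns out to be exponentially small in low dimensions and to become macroscopic at a sharply defined critical dimension.

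To state the problem, let $Y=X+N$ in $\mathbb{R}^K$, where $N\sim\mathcal{N}(0,\sigma_N^2I)$ is independent of $X$. Let $P_0=\mathcal{N}(\mu_0,\sigma_0^2I)$, $\varepsilon>0$, and
\[
\mathcal{P}_\varepsilon=\{P_X:\DKL{P_X}{P_0}\le\varepsilon\},\qquad \mmse(P_X)=E\|X-E[X|Y]\|^2 .
\]
This is the case for which \cite{FZDP} gives an explicit solution. Put $\psi(t)=t-1-\log t$, and let $s<\sigma_0^2$ solve $\psi(s/\sigma_0^2)=2\varepsilon/K$. The proposed minimizer is $\mathcal{N}(\mu_0,sI)$. The quantities studied here are
\[
\Gamma=\frac{Ks\sigma_N^2}{s+\sigma_N^2}-\inf_{P_X\in\mathcal{P}_\varepsilon}\mmse(P_X)\ \ge 0,
\qquad
\theta=1-\frac{s+\sigma_N^2}{\sigma_0^2}.
\]
The parameter $\theta$ is a smooth increasing function of $\varepsilon/K$. A short calculation in Section~\ref{sec:aux} gives $\Gamma=0$ for $\theta\le0$. It is therefore assumed that $\sigma_N^2/\sigma_0^2$ is a fixed number in $(0,1)$ and that $\theta\downarrow0$. The dimension $K$ may depend on $\theta$ in any way.

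Section~\ref{sec:result} contains the result, and Section~\ref{sec:discussion} interprets it and relates it to earlier work. The proof is given in Section~\ref{sec:proof} and an example in Section~\ref{sec:example}.

A remark on notation: The origin and the units are chosen such that $\mu_0=0$ and $s+\sigma_N^2=1$. With
\[
a=s,\qquad n=\sigma_N^2,\qquad m=an,\qquad L=\log(1/\theta),
\]
it holds that $a+n=1$, $\sigma_0^{-2}=1-\theta$, and $n\to\sigma_N^2/\sigma_0^2$. The density of $\mathcal{N}(0,\tau I)$ is $\phi_\tau$, and $t_+=\max\{t,0\}$. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on $\sigma_N^2/\sigma_0^2$ and on the number $\eta$ below. No constant or $o(\cdot)$ term depends on $P_X$.

\section{Result}
\label{sec:result}

Define a critical amplitude and a critical dimension by
\[
r_*=\frac{\sqrt{8nL}}{\theta},\qquad K_*=\frac{27\,n^3}{a^2+n^2}\,\frac{L}{\theta^3}.
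\]
Further, let
\[
\Psi(t)=\frac K2\,\psi\Bigl(1+\frac{t_+}{K}\Bigr),\qquad
g(r,d)=\frac\theta2\,r(r-r_*)-\frac{n^2d^2}{4a^2K},
\]
and
\begin{equation}\label{eq:E}
\cE=\inf\bigl\{\Psi(r^2-d)-g(r,d)\ :\ r>0,\ 0\le d\le r^2,\ g(r,d)\ge0\bigr\}.
\end{equation}

\begin{theorem}\label{thm}
Fix $\eta\in(0,1)$ and let $\theta\downarrow0$.
\begin{itemize}
\item[(a)] If $K\le(1-\eta)K_*$, then $\cE\ge cL/\theta$ and
\[
\Gamma=\exp\bigl(-(1+o(1))\,\cE\bigr).
\]
If $K=o(K_*)$, then $\cE$ can be replaced by $\Psi_*:=\Psi(r_*^2)$.
\item[(b)] If $K\ge(1+\eta)K_*$, then $cK\theta^2\le\Gamma\le CK\theta^2$.
\end{itemize}
\end{theorem}

In particular,
\begin{equation}\label{eq:regimes}
\log\frac1\Gamma\ \sim\
\begin{cases}
4n\,L/\theta^{2}, & K\ll L/\theta^2,\\[2pt]
16n^2L^2/(K\theta^4), & L/\theta^2\ll K\ll L/\theta^3 .
\end{cases}
\end{equation}

\section{Discussion}
\label{sec:discussion}

1) The earlier bounds do not resolve this scale. The lower bound in \cite[eq.~(71)]{FDP} is $Ks\sigma_N^2/(\sigma_0^2+\sigma_N^2)$, which leaves a gap of order $K$ even at $\theta=0$. The maximum entropy bounds \cite[Sec.~8.6]{CT}, applied to $h(X|Y)$ and $h(Y)$, give $\Gamma\le Km(1-(1-\theta)e^{\theta})$, which has order $K\theta^2$. By Theorem~\ref{thm}, this order is correct above $K_*$ and too large by an exponential factor below $K_*$.

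2) For fixed $K$, the true minimum agrees with the Gaussian formula to all orders at the critical radius, but differs from it beyond. The transition is therefore of infinite order, and no expansion in powers of $\theta$ can detect it. If $K\to\infty$ first, the transition is of second order.

3) The terms in \eqref{eq:E} describe the inputs that attain the exponent. With high probability the input is Gaussian. Otherwise it is drawn from a codebook of Gaussian clusters at distance $r$ from the origin, each flattened in the direction of its center. The clusters save $\theta r^2/2$ in divergence per unit mass. Separating them with error probability about $\theta$ costs $\theta r_*r/2$. Lowering their total variance by $d$ costs the last term of $g$, and $\Psi$ is the large deviation cost of the excess output energy. For $K=1$, the codebook is a single spike near $r_*$. At $K_*$, the clusters cease to be rare. This resembles droplet condensation in statistical mechanics \cite{BCK}.

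4) Several ingredients are borrowed. The inequality $S\ge0$ below is a form of the reverse logarithmic Sobolev inequality \cite{BL}. Writing the deficit of such an inequality as an integral of martingale increments follows \cite{ELS}. Superposition codes and mixed discrete--Gaussian inputs were used to control the MMSE in \cite{BS,DBT}, and the decoding cost is a dispersion term in the sense of \cite{PPV}. The analogous problem with a Wasserstein cost is Witsenhausen's counterexample, where Gaussian solutions are also known to fail \cite{WV}. The main new step is the converse, which derives the dispersion cost with its exact constant, for all inputs and uniformly in $K$, from Lemma~\ref{lem:stab}.

5) Colored covariances, the window $K=(1+o(1))K_*$, and the constant in part (b) are not treated here.

\section{Proof}
\label{sec:proof}

The idea is to express the Lagrangian of the problem through the score of the output. A small Lagrangian forces the score to be almost a function of the input. The log-likelihood ratio of the output is then almost linear in the noise, and its Gaussian tail produces the dispersion cost. The auxiliary results come first, followed by the upper and the lower bounds on $\Gamma$.

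\subsection{An identity and two estimates for the score}
\label{sec:aux}

Let $\DKL{P_X}{P_0}<\infty$, so that $X$ has a density and a finite second moment. Let $q$ be the density of $Y$, and put
\[
u=\log(q/\phi_1),\qquad v=\nabla u,\qquad f(y)=E[X|Y=y]=ay+nv(y).
\]
Further, put
\[
\lambda=\log\frac{p(X|Y)}{\phi_m(X-f(Y))},\qquad \Xi=\frac{X-f(Y)}{\sqrt m}.
\]
When no argument is shown, $u$ and $v$ are evaluated at $Y$. Let $\tilde P$ be the law of $(X,Y)$ under which $Y$ and $\Xi$ are independent standard Gaussian vectors. The true law has density $e^{u+\lambda}$ with respect to $\tilde P$. Hence $S_1=Eu$ and $S_2=E\lambda$ are nonnegative. Put $S=S_1+S_2$.

Since $\phi_a(x)\phi_n(y-x)=\phi_1(y)\phi_m(x-ay)$ and
\[
Km+n^2\bigl(E\|X\|^2-aK\bigr)=E\|X-aY\|^2=\mmse(P_X)+n^2E\|v\|^2,
\]
it follows that
\begin{equation}\label{eq:chain}
\DKL{P_X}{\phi_a}=S+\frac{n}{2a}E\|v\|^2 .
\end{equation}
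Define $\alpha>0$ by $\alpha n^2=a^{-1}-\sigma_0^{-2}=n/a+\theta$. Then
\[
\DKL{P_X}{P_0}=\DKL{P_X}{\phi_a}+\varepsilon-\tfrac12\alpha n^2\bigl(E\|X\|^2-aK\bigr),
\]
and therefore
\[
\DKL{P_X}{P_0}-\varepsilon+\frac\alpha2\bigl(\mmse(P_X)-Km\bigr)=S-\frac\theta2E\|v\|^2 .
\]
Consequently,
\begin{equation}\label{eq:dual}
\frac\alpha2\,\Gamma\le\sup_{P_X}\Bigl(\frac\theta2E\|v\|^2-S\Bigr).
\end{equation}
For $\theta\le0$, this gives $\Gamma=0$.

The function $\chi(t)=e^{-t}-1+t$ satisfies $\chi(t)\ge t_+-1$ and $\chi(t)\ge\frac13\min\{t^2,|t|\}$, as well as $\chi(t)\ge t^2/2$ for $t\le0$. Since $Ee^{-u}=1$ and $Ee^{-\lambda}\le1$,
\begin{equation}\label{eq:chi}
E\chi(u)+E\chi(\lambda)\le S .
\end{equation}

\begin{lemma}\label{lem:stab}
Let $\bar u=E[u|X]$, $\bar v=E[v|X]$, and $\zeta=u-\bar u-\langle\bar v,N\rangle$. Then
\[
E\|v-\bar v\|^2\le 4S_2/n,\qquad E\zeta^2\le4S_2 .
\]
\end{lemma}

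\begin{proof}
Write $N=B_n$ for a Brownian motion $B$ independent of $X$. For $0<t\le n$, let $p_t$ be the density of $X_t=X+B_t$, and put
\[
V_t=X_t+(a+t)\nabla\log p_t(X_t).
\]
The identities $E[\nabla\log p_t(X_t)|Y]=\nabla\log q(Y)$ and $E[X_t|Y]=Y+(n-t)\nabla\log q(Y)$ give $E[V_t|Y]=v$. By de Bruijn's identity for the KL divergence,
\[
\DKL{P_X}{\phi_a}-S_1=\int_0^n\frac{E\|V_t\|^2}{2(a+t)^2}\,\mathrm{d}t .
\]
The weight in this integral has total mass $n/(2a)$. Subtracting \eqref{eq:chain} and using $a+t\le1$ yields
\[
S_2=\int_0^n\frac{E\|V_t-v\|^2}{2(a+t)^2}\,\mathrm{d}t
\ge\frac12\int_0^nE\bigl\|v-E[v|X,B_t]\bigr\|^2\,\mathrm{d}t .
\]
Given $X$, expand $v-\bar v$ in Hermite polynomials of $B_n$. Conditioning on $B_t$ multiplies the squared norm of the component of degree $k\ge1$ by $(t/n)^k\le t/n$. The last integrand is thus at least $(1-t/n)E\|v-\bar v\|^2$, which proves the first claim.

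Given $X$, the variable $\zeta$ is a centered function of $N$ with gradient $v-\bar v$. The Gaussian Poincar\'e inequality gives the second claim.
\end{proof}

Next, expanding $\|X-aY\|^2=\|\sqrt m\,\Xi+nv\|^2$ gives
\begin{equation}\label{eq:energy}
\|v\|^2=\frac{\|X-aY\|^2-Km}{n^2}+\frac an\bigl(K-\|\Xi\|^2\bigr)-2\sqrt{\frac an}\,\langle\Xi,v\rangle .
\end{equation}
Given $X$, both the first term on the right and $\|Y\|^2-K$ have mean
\[
R=\|X\|^2-aK .
\]

\begin{lemma}\label{lem:energy}
Let $A$ be an event of positive probability determined by $X$. Let $\mathcal{D}$ be the KL divergence from $\tilde P$ of the law of $(X,Y)$ given $A$. Then
\[
E[\|v\|^2|A]\le C\bigl(\sqrt{K\mathcal{D}}+\mathcal{D}\bigr),\qquad
\mathcal{D}\le\frac{S}{P(A)}+2+\log\frac1{P(A)} .
\]
If $P(A)=1$, then $\mathcal{D}=S$.
\end{lemma}

\begin{proof}
The statements on $\mathcal{D}$ follow from $\mathcal{D}=E[u+\lambda|A]-\log P(A)$ and \eqref{eq:chi}.

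By the maximum entropy bound, $\frac K2\psi(E[\|Y\|^2|A]/K)\le\mathcal{D}$, and the same holds for $\Xi$. Hence, given $A$, the means of the first two terms in \eqref{eq:energy} are $O(\sqrt{K\mathcal{D}}+\mathcal{D})$. The chain rule gives $\mathcal{D}\ge\frac12E[\|E[\Xi|Y,A]\|^2|A]$. Hence the mean of $\langle\Xi,v\rangle$ is at most $(2\mathcal{D}\,E[\|v\|^2|A])^{1/2}$ in absolute value. Solving for $E[\|v\|^2|A]$ proves the claim.
\end{proof}

For $P(A)=1$ and small $\theta$, Lemma~\ref{lem:energy} gives
\[
\tfrac\theta2E\|v\|^2-S\le C\theta\sqrt{KS}-S/2\le CK\theta^2 .
\]
By \eqref{eq:dual}, this proves the upper bound in Theorem~\ref{thm}(b).

\subsection{Properties of the exponent}

The function $\Psi$ is convex and nondecreasing. For $t\ge0$, it satisfies $\Psi(t)\asymp\min\{t,t^2/K\}$ and $\Psi'(t)\le\min\{1,t/K\}$, as well as $\Psi(xt)\ge x^2\Psi(t)$ for $x\in[0,1]$. In particular, $\Psi_*\ge cL/\theta$ whenever $K=O(K_*)$. Put
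\[
b=\theta r_*/2=\sqrt{2nL},\qquad \kappa=n^2/(a^2+n^2).
\]
The definition of $K_*$ comes from the two elementary inequalities
\begin{equation}\label{eq:elem}
(r^2-d)^2+\frac{n^2d^2}{a^2}\ge\kappa r^4,\qquad
\frac\theta2r(r-r_*)\le\frac{\kappa r^4}{4K_*}.
\end{equation}
Equality holds in the first for $d=(1-\kappa)r^2$ and in the second for $r=\frac32r_*$.

For $\beta\in[0,1]$, let $g_\beta=g+\beta\theta r^2/2$, and let $\cE_\beta$ be \eqref{eq:E} with $g$ replaced by $g_\beta$. If $g_\beta(r,d)\ge0$ and $r\le Cr_*$, then direct substitution gives
\begin{equation}\label{eq:scale}
g((1+\beta)r,d)\ge g_\beta(r,d),\qquad
\Psi((1+\beta)^2r^2-d)\le\Psi(r^2-d)+C\beta\Psi_* .
\end{equation}

\begin{lemma}\label{lem:E}
Let $K\le(1-\eta)K_*$ and let $\theta$ be small. Then $\cE_\beta$ is attained at a point with $r\asymp r_*$, and
\[
c\Psi_*\le\cE\le\Psi_*,\qquad \cE-C\beta\Psi_*\le\cE_\beta\le\cE .
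\]
If $K=o(K_*)$, then $\cE\sim\Psi_*$.
\end{lemma}

\begin{proof}
The point $(r_*,0)$ shows that $\cE_\beta\le\cE\le\Psi_*$. Every feasible point has $r\ge r_*/2$, $g_\beta\le\theta r^2$, and $d\le C\sqrt{K\theta}\,r$. Moreover, $K\theta\le Cr_*^2$. If $r/r_*$ exceeds a large constant, it follows that $d\le r^2/2$ and that the objective is at least $c\min\{r^2,r^4/K\}>\Psi_*$. This proves attainment. The lower bound on $\cE_\beta$ then follows from \eqref{eq:scale}.

It remains to bound $\cE$ from below, where $r\ge r_*$. By passing to subsequences, it suffices to treat two cases. If $K=o(K_*)$, then $d=o(r^2)$ and $g=o(\Psi_*)$ at the minimizer, so that $\cE\sim\Psi_*$. If $K\asymp K_*$, then $r^2/K\to0$, and $\Psi(r^2-d)=(1+o(1))(r^2-d)^2/(4K)$. By \eqref{eq:elem}, the objective is at least $(\eta-o(1))\kappa r^4/(4K)\ge c\Psi_*$.
\end{proof}

\subsection{The upper bound on $\Gamma$ below the critical dimension}

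Let $K\le(1-\eta)K_*$. Fix $\beta>0$ so small that $\cE_\beta\ge c\Psi_*$. Then fix $\delta\in(0,1/4)$, much smaller than $\beta$, and put
\[
\cE'=(1-2\delta)\cE_\beta,\qquad T=S+\theta E\|v\|^2,\qquad r=\|\bar v\| .
\]
In this subsection, $r$ is a function of $X$, and $o(\cdot)$ terms may depend on $\delta$. Where $r>0$, let $Z=\langle\bar v,N\rangle/(\sqrt n\,r)$. Given $X$, this variable is standard normal, and
\begin{equation}\label{eq:linear}
u=\bar u+\sqrt n\,rZ+\zeta .
\end{equation}
By Lemma~\ref{lem:stab}, $\theta E\|v\|^2=\theta Er^2+o(T)$. Three ranges of $r$ are treated in turn.

\medskip\noindent\emph{Small values: $r\le\delta/\theta$.}
The function $H(t)=\min\{t^2,|t|\}$ satisfies $H(t+t')\le4H(t)+4H(t')$. Given $X$, the inequality $|\bar u+\sqrt n\,rZ|\ge\sqrt n\,r$ holds with probability at least $1/7$. By \eqref{eq:linear}, \eqref{eq:chi} and Lemma~\ref{lem:stab},
\[
EH(r)\le C\bigl(EH(u)+E\zeta^2\bigr)\le CS .
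\]
In this range $\theta r^2\le\delta H(r)$, provided that $\theta\le\delta$. Hence
\begin{equation}\label{eq:small}
\theta E[r^2;\ r\le\delta/\theta]\le C\delta S .
\end{equation}

\medskip\noindent\emph{Large values: $r>L/\theta$.}
Let $A$ be this event and suppose that $P(A)>0$. Put $\mathcal{V}=E[\|v\|^2|A]\ge L^2/\theta^2$. Lemma~\ref{lem:energy} gives $\mathcal{D}\ge2W$ with $W=c\min\{\mathcal{V},\mathcal{V}^2/K\}$. Since $K\le K_*$, it holds that $W\ge cL\theta\mathcal{V}$ and $W\ge cL\Psi_*$. By the same lemma, either $S/P(A)\ge W-2$ or $P(A)\le e^{-W}$. In the first case, $\theta P(A)\mathcal{V}\le CS/L$. In the second, $\theta P(A)\mathcal{V}\le e^{-W/2}$. Hence
\begin{equation}\label{eq:large}
\theta E[r^2;\ r>L/\theta]\le o(T)+e^{-\cE'} .
\end{equation}

\medskip\noindent\emph{Intermediate values.}
Let $\mathcal{A}=\{\delta/\theta<r\le L/\theta\}$, so that $P(\mathcal{A})\le\theta T/\delta^2$. Call an event \emph{negligible} if its probability is at most
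\[
C_\delta\bigl(\theta^{1+\delta}T+\theta^{-1}e^{-\cE'}\bigr).
\]
A negligible subset of $\mathcal{A}$ contributes at most $o(T)+\theta^{-3}e^{-\cE'}$ to $\theta Er^2$. It is shown next that four statements hold on $\mathcal{A}$ outside a negligible event.

The following form of the chi-square Chernoff bounds is used. For a standard Gaussian vector $\xi\in\mathbb{R}^K$, each of the variables $F=\Psi(\|\xi\|^2-K)$ and $F=(K-\|\xi\|^2)_+^2/(4K)$ satisfies $P(F>t)\le e^{-t}$. Thus $Ee^{(1-\delta)F}\le1/\delta$.

\smallskip
(i) \emph{It holds that $\|v\|=(1+o(1))r$.}
Indeed, $P(\|v-\bar v\|>\theta^{-3/4})\le C\theta^{3/2}S$ by Lemma~\ref{lem:stab}.

\smallskip
(ii) \emph{Both $\|Y\|^2-K$ and the first term in \eqref{eq:energy} equal $R+o(\theta^{-2}+R_+)$.}
Given $X$, their deviations from $R$ are linear combinations of $\langle X,N\rangle$ and $\|N\|^2-nK$. With conditional probability at least $1-\theta^2$, these are $O(L\sqrt{K+R_+})$. This is $o(\theta^{-2}+R_+)$ because $K\le K_*$.

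\smallskip
(iii) \emph{With $d=\frac an(K-\|\Xi\|^2)_+$, it holds that}
\[
\lambda+L\ \ge\ \max\Bigl\{(1-\delta)\frac{n^2d^2}{4a^2K},\ \frac{\langle\Xi,v\rangle^2}{4\|v\|^2}\Bigr\}.
\]
Let $F$ be either term on the right. By Markov's inequality,
\[
P(F>\lambda+L\,|\,Y)\le\theta E[e^{F-\lambda}|Y]\le\theta E_{\tilde P}[e^F|Y]\le\theta/\delta .
\]
By (i), it suffices to integrate this bound over $\{\|v\|\ge\delta/(2\theta)\}$, which has probability at most $4\theta T/\delta^2$.

\smallskip
(iv) \emph{With $\rho=\bigl((1-2\delta)\Psi(R)-\cE'\bigr)_+$, it holds that $\bar u\ge\rho+(1-\delta)br$.}
First, a change of measure from $q$ to $\phi_1$ gives
\begin{equation}\label{eq:radial}
P\bigl(u\le(1-\delta)\Psi(\|Y\|^2-K)-\cE'\bigr)\le e^{-\cE'}/\delta .
\end{equation}
Suppose that $\mathcal{A}$ occurs and $u<\rho-\sqrt n\,r$. If $\rho=0$, then $u<-\sqrt n\,\delta/\theta$, which has probability at most $C_\delta\theta^2S$ by \eqref{eq:chi}. If $\rho>0$, then $\Psi(R)\ge c\Psi_*$, so that $R\ge cr_*^2\ge\theta^{-2}$. In this case, either (ii) fails or the event in \eqref{eq:radial} occurs. Therefore
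\[
P\bigl(\mathcal{A},\ u<\rho-\sqrt n\,r\bigr)\le C_\delta\bigl(\theta^2T+e^{-\cE'}\bigr).
\]
By Lemma~\ref{lem:stab}, the same bound holds for $P(\mathcal{A},\ \zeta>\sqrt n\,r)$.

Now choose $z$ such that $P(Z\le-z)=\theta^{1-\delta}$, and let
\[
\mathcal{B}=\mathcal{A}\cap\{\bar u<\rho+(z-2)\sqrt n\,r\}.
\]
The event $\mathcal{B}$ is determined by $X$. By \eqref{eq:linear}, one of the two events just bounded occurs on $\mathcal{B}\cap\{Z\le-z\}$. Thus
\[
\theta^{1-\delta}P(\mathcal{B})\le C_\delta\bigl(\theta^2T+e^{-\cE'}\bigr),
\]
and $\mathcal{B}$ is negligible. Since $(z-2)\sqrt n\sim\sqrt{1-\delta}\,b$, statement (iv) follows.

\smallskip
These four statements imply that
\begin{equation}\label{eq:pointwise}
\bar u+\lambda\ \ge\ (1-3\delta)(1+\beta)\,\frac\theta2r^2 .
\end{equation}
If $\lambda\ge L^2/\theta$, this is immediate from $\bar u\ge0$. Otherwise, (i) and (iii) give $\langle\Xi,v\rangle=o(r^2)$, so that \eqref{eq:energy} and (ii) yield $R_++d\ge(1-o(1))r^2$. Put
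\[
r_1^2=\min\{r^2,R_++d\},\qquad d_1=\min\{d,r_1^2\}.
\]
Then $r_1=(1-o(1))r$ and $r_1^2-d_1\le R_+$. The definition of $\cE_\beta$ implies $g_\beta(r_1,d_1)\le(\Psi(R)-\cE_\beta)_+$, and hence
\[
(1+\beta)\frac\theta2r_1^2\le br+\frac{n^2d^2}{4a^2K}+(\Psi(R)-\cE_\beta)_+ .
\]
By (iii) and (iv), the right side is at most $(\bar u+\lambda+L)/(1-2\delta)$. Since $L=o(\theta r^2)$ on $\mathcal{A}$, this proves \eqref{eq:pointwise}.

By \eqref{eq:chi}, $E[\bar u_++\lambda_+;\mathcal{A}]\le S+2P(\mathcal{A})=S+o(T)$. Adding the three ranges by means of \eqref{eq:small}, \eqref{eq:large} and \eqref{eq:pointwise} gives
\[
\frac\theta2E\|v\|^2\le\Bigl(\frac1{(1-3\delta)(1+\beta)}+C\delta\Bigr)S+o(T)+2\theta^{-3}e^{-\cE'} .
\]
For $\delta$ small compared with $\beta$, the coefficient of $S$ is less than one. The term $o(T)$ can then be absorbed, and \eqref{eq:dual} gives $\Gamma\le C\theta^{-3}e^{-\cE'}$. Note that $L=o(\Psi_*)$. Letting $\theta$, $\delta$ and $\beta$ tend to zero in this order, Lemma~\ref{lem:E} yields
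\[
\log(1/\Gamma)\ge(1-o(1))\,\cE .
\]

\subsection{The lower bounds on $\Gamma$}

Both lower bounds come from one construction.

\begin{proposition}\label{prop}
Fix $C_0\ge1$ and $\gamma\in(0,1)$. There is $c_0>0$ such that the following holds for small $\theta$. Suppose that
\[
K\le C_0K_*,\quad r_*\le r\le C_0r_*,\quad 0\le d\le\min\{r^2,C_0\theta K\},\quad g(r,d)\ge3\gamma L/\theta,
\]
and that $0<p_1\le c_0K/K_*$ satisfies
\begin{equation}\label{eq:p1}
\log p_1\le g(r,d)-\Psi(r^2-d)-2\gamma L/\theta-\gamma\Psi_* .
\end{equation}
Then $\Gamma\ge p_1\gamma L/(\alpha\theta)$.
\end{proposition}

\begin{proof}
Constants in this proof may depend on $C_0$, but not on $c_0$.

\emph{The input.}
The value of $D_{\mathrm{KL}}+\frac\alpha2\mmse$ for one centered Gaussian coordinate of variance $w$ is
\[
G(w)=\frac12\psi((1-\theta)w)+\frac\alpha2\,\frac{wn}{w+n}.
\]
It satisfies $G'(a)=0$ and $G''(a)=(a^2+n^2)/(2a^2)-\theta$. Put $w=a-d/K$ and $\omega=w+n$, and define
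\[
\ell=\frac{1-\theta}2r^2+K\bigl(G(w)-G(a)\bigr)+\frac{\gamma L}\theta,\qquad
M=\lceil p_1e^\ell\rceil,\qquad p=Me^{-\ell}.
\]
Then $\ell\sim r^2/2$ and $p_1\le p\le2c_0K/K_*$. Take $c_0$ small enough that $p\le1/2$.

Let the index $J$ equal $0$ with probability $1-p$, and each of $1,\dots,M$ with probability $p/M$. Given $J=0$, let $X\sim\mathcal{N}(0,(a+h)I)$, where
\[
|h|\le C_1pr^2/K
\]
and the constant $C_1$ is fixed below. This implies
\begin{equation}\label{eq:h}
h=O(\theta),\qquad |h|r^2\le Cc_0L/\theta,\qquad Kh^2\le Cc_0\,pL/\theta .
\end{equation}
Given $J=i\ge1$, let $X$ have the Gaussian law $P_i$ with mean $x_i$, variance $\theta$ in the direction of $x_i$, and variance $w$ in the orthogonal directions.

The codewords $x_i$ are drawn independently from $\phi_{r^2/K}$, conditioned on $r^2\le\|x_i\|^2\le r^2+1$. Since $\sqrt K\le r^2$, the conditioning event has probability at least $c/r^2\ge\theta^3$.

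\emph{Decoding.}
Let $\hat J$ be the index $i$ of the codeword nearest to $Y$, provided that
\[
e^{-\ell}\phi_\omega(Y-x_i)\ge\theta^{-2}\phi_{1+h}(Y).
\]
Otherwise let $\hat J=0$. Integrating this inequality and summing over $i$ gives $P(\hat J\ne0|J=0)\le\theta^2p$.

Now let $J=i\ge1$ and $U=Y-x_i$. For $\tau>0$, define
\[
\imath_\tau=\log\frac{\phi_\omega(U)}{\phi_\tau(Y)}
=\frac K2\log\frac\tau\omega+\frac{\|x_i\|^2+2\langle x_i,U\rangle}{2\tau}+\frac{\|U\|^2}2\Bigl(\frac1\tau-\frac1\omega\Bigr).
\]
Let $\bar\imath(\tau)$ be the value of the right side at $\|x_i\|=r$, $\langle x_i,U\rangle=0$ and $\|U\|^2=K\omega$. With $\tau_1=\omega+r^2/K$, direct calculation gives
\begin{align*}
\bar\imath(1)&=\tfrac12r^2+\tfrac K2\psi(\omega)=\ell+br+g(r,d)-\gamma L/\theta+O(L),\\
\bar\imath(1+h)&\ge\bar\imath(1)-|h|r^2,\\
\bar\imath(\tau_1)&=\bar\imath(1)-\Psi(r^2-d).
\end{align*}
The first line uses second-order expansions of $\psi$ and $G$, together with $d/K=O(\theta)$ and $d^2/K=O(L/\theta)$.

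Put $\delta=\gamma/(16C_0)$, so that $2\delta br\le\gamma L/(2\theta)$. The variance of $U$ in the direction of $x_i$ is $n+\theta$. Hence, except with probability $2\theta^{1+\delta}$,
\[
\langle x_i,U\rangle\ge-(1+\delta)br,\qquad \|U\|^2=K\omega+O(\sqrt{KL}+L).
\]
For $\tau=1+h$, one has $|\tau^{-1}-\omega^{-1}|=O(\theta)$, so the fluctuation of $\|U\|^2$ changes $\imath_\tau$ by $o(L/\theta)$. For $\tau=\tau_1$, one has $|\tau^{-1}-\omega^{-1}|\le C\min\{1,r^2/K\}$, so the change is $O(\sqrt{L\Psi_*}+L)=o(\Psi_*)$. By \eqref{eq:p1} and \eqref{eq:h}, for small $c_0$, it follows that
\[
\imath_{1+h}\ge\ell+2L,\qquad \imath_{\tau_1}\ge\ell+\log p_1+5L .
\]

The first inequality says that the correct codeword passes the threshold. Given $x_i$ and $Y$, Markov's inequality shows that another given codeword is at least as close to $Y$ with probability at most $\theta^{-3}e^{-\imath_{\tau_1}}$. Since $M-1\le p_1e^\ell$, the second inequality bounds the union of these events by $\theta^2$. The nearest-codeword rule does not involve $h$. There is therefore one codebook for which, for all admissible $h$,
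\[
P(\hat J\ne J)\le\bar P:=6p\,\theta^{1+\delta}.
\]

\emph{The divergence.}
Fano's inequality gives
\[
H(J|X)\le H(J|Y)\le\bar P\log(eM/\bar P)=o(pL/\theta).
\]
Also, $H(J)\ge p\ell$. The divergence of a mixture equals the average divergence of its components minus $I(J;X)$. Hence $\DKL{P_X}{P_0}$ is at most
\[
\bar D(h)=(1-p)\frac K2\psi\bigl((1-\theta)(a+h)\bigr)+\frac pM\sum_{i=1}^M\DKL{P_i}{P_0}-p\ell+\frac{p\gamma L}{8\theta}.
\]
Here $\bar D(0)=\varepsilon+O(pr^2)$ and $\bar D'(h)\le-cK$. For a suitable $C_1$, some admissible $h$ satisfies $\bar D(h)=\varepsilon$. Fix this $h$, so that $P_X\in\mathcal{P}_\varepsilon$.

\emph{The estimation error.}
Use the estimator $f_{\hat J}(Y)$, where
\[
f_0(y)=\frac{a+h}{1+h}\,y,\qquad f_i(y)=x_i+\frac w\omega(y-x_i).
\]
The vector $f_J(Y)$ differs from $E[X|J,Y]$ only if $J\ge1$, and then only in the direction of $x_J$. The mean square difference is at most $p$. On the event $\hat J\ne J$,
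\[
\|f_J(Y)-f_{\hat J}(Y)\|\le C\bigl(r+(d/K+|h|)\|Y\|\bigr).
\]
Given $J$, the output is Gaussian with a mean of norm $O(r)$ and covariance at most $2I$. Jensen's inequality applied to its exponential moment gives
\[
E[\|Y\|^2;\hat J\ne J]\le C\bar P\bigl(K+r^2+\log(1/\bar P)\bigr)\le C\bar P(K+r^2).
\]
Since $K(d/K+|h|)^2\le Cr^2$, it follows that
\[
\mmse(P_X)\le E\|X-E[X|J,Y]\|^2+C(p+\bar Pr^2).
\]
The last term is $o(pL/\theta)$.

Finally, add $\bar D(h)-\varepsilon=0$ to $\frac\alpha2(\mmse(P_X)-Km)$, and use $G(\theta)=O(L)$ and the definition of $\ell$. For small $c_0$ and $\theta$, this gives
\[
\frac\alpha2\bigl(\mmse(P_X)-Km\bigr)
\le CKh^2-\frac{p\gamma L}{\theta}+\frac{p\gamma L}{8\theta}+o\Bigl(\frac{pL}\theta\Bigr)
\le-\frac{p\gamma L}{2\theta}. \qedhere
\]
\end{proof}

\emph{Completion of part (a).}
By passing to subsequences, assume that $K=o(K_*)$ or that $K\asymp K_*$. In the first case take $(r,d)=(r_*,0)$. In the second, take a minimizer of \eqref{eq:E}, which has $d\le r^2=O(\theta K)$. By Lemma~\ref{lem:E}, the objective equals $(1+o(1))\cE$ in both cases.

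Replace $r$ by $(1+\beta)r$. By \eqref{eq:scale}, this raises $g$ by at least $4n\beta L/\theta$ and raises the objective by at most $C\beta\Psi_*$. Apply Proposition~\ref{prop} with $\gamma=\beta\sigma_N^2/\sigma_0^2$ and with equality in \eqref{eq:p1}. This is permitted because $p_1\le e^{-\cE}\le c_0/K_*$. It yields
\[
\log(1/\Gamma)\le\cE+(C\beta+o(1))\Psi_* .
\]
Letting $\beta\to0$ proves part (a).

\emph{Completion of part (b).}
First let $K=K_1:=\lceil(1+\eta)K_*\rceil$, $r=\frac32r_*$, and $d=(1-\kappa)r^2$. The equality cases in \eqref{eq:elem} and the bound $\Psi(t)\le t^2/(4K)$ give
\[
g(r,d)-\Psi(r^2-d)\ge\frac{\kappa r^4}4\Bigl(\frac1{K_*}-\frac1{K_1}\Bigr)\ge cL/\theta .
\]
Since $\Psi_*\asymp L/\theta$, Proposition~\ref{prop} applies with a small fixed $\gamma$ and a small fixed $p_1$. Thus $\Gamma\ge cL/\theta\asymp K_1\theta^2$.

For $K\ge K_1$, use $\lfloor K/K_1\rfloor$ independent copies of this input, and give the remaining coordinates the law $\mathcal{N}(0,a)$. Both the divergence and the MMSE are additive, so that $\Gamma\ge cK\theta^2$. This completes the proof of Theorem~\ref{thm}. \qed

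\section{Numerical Example}
\label{sec:example}

The generalized Gaussian example in \cite{FZDP} uses an SNR of $5$\,dB. At this SNR, $\theta=0$ corresponds to $\varepsilon/K\approx0.032$, and the Gaussian bound is exact for all smaller radii. The radius used there for the Laplace distribution is $\varepsilon/K\approx0.072$, which gives $\theta\approx0.13$. The formulas of Section~\ref{sec:result} then evaluate to $r_*\approx19$ and $K_*\approx2200$, with $\Psi_*\approx170$ for $K=1$.

These are leading-order values and not certified bounds at this $\theta$. They suggest that the spike which improves on the Gaussian lies about $19$ output standard deviations from the origin, and that its effect is far below numerical precision.

\begin{thebibliography}{99}
\bibitem{FZDP} M.~Fau\ss, A.~M.~Zoubir, A.~Dytso, and H.~V.~Poor, ``Tight MMSE bounds for the AGN channel under KL divergence constraints on the input distribution,'' in \emph{Proc. IEEE Statistical Signal Processing Workshop}, 2018, pp.~308--312; arXiv:1804.10151.
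\bibitem{DFZP} A.~Dytso, M.~Fau\ss, A.~M.~Zoubir, and H.~V.~Poor, ``MMSE bounds for additive noise channels under Kullback--Leibler divergence constraints on the input distribution,'' \emph{IEEE Trans. Signal Process.}, vol.~67, 2019.
\bibitem{FDP} M.~Fau\ss, A.~Dytso, and H.~V.~Poor, ``MMSE bounds under Kullback--Leibler divergence constraints on the joint input-output distribution,'' arXiv:2006.03722, 2020.
\bibitem{CT} T.~M.~Cover and J.~A.~Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.
\bibitem{BCK} M.~Biskup, L.~Chayes, and R.~Koteck\'y, ``On the formation/dissolution of equilibrium droplets,'' \emph{Europhys. Lett.}, vol.~60, 2002.
\bibitem{BL} D.~Bakry and M.~Ledoux, ``A logarithmic Sobolev form of the Li--Yau parabolic inequality,'' \emph{Rev. Mat. Iberoam.}, vol.~22, 2006.
\bibitem{ELS} R.~Eldan, J.~Lehec, and Y.~Shenfeld, ``Stability of the logarithmic Sobolev inequality via the F\"ollmer process,'' \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, vol.~56, 2020.
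\bibitem{BS} R.~Bustin and S.~Shamai, ``MMSE of `bad' codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{DBT} A.~Dytso, R.~Bustin, D.~Tuninetti, N.~Devroye, H.~V.~Poor, and S.~Shamai, ``On communication through a Gaussian channel with an MMSE disturbance constraint,'' arXiv:1603.07628, 2016.
\bibitem{PPV} Y.~Polyanskiy, H.~V.~Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{WV} Y.~Wu and S.~Verd\'u, ``Witsenhausen's counterexample: A view from optimal transport theory,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2011.
\end{thebibliography}

\end{document}
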